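# Optimal Rates for Accelerated Mirror Descent in Primal and Dual Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much acceleration is possible when an objective has relative condition number $\kappa$ in both the primal and the dual space, with no compatibility condition. For separable mirror functions whose curvature blows up with order $a\in[1,2]$ at the boundary of a box, a clipped primal–dual scheme converges in $\widetilde O(\kappa^{a/(a+1)}\log(1/\varepsilon))$ steps. We prove a matching lower bound for all randomized methods. For $a<2$, the exponent is strictly smaller than either assumption allows alone. In particular, for the Fermi–Dirac entropy each assumption alone requires $\widetilde\Omega(\kappa)$ queries, while the two together give the square-root rate. In contrast, we exhibit one explicit mirror function for which both assumptions together permit no acceleration beyond logarithmic factors.

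## 1 Introduction

A mirror function $\phi$ can precondition gradient descent in two ways. Each gives a linear rate under its own notion of conditioning. Xu and Chen [18] coupled the two and obtained acceleration under an additional compatibility condition. This raises a basic question: does information from both spaces make faster methods possible, without further hypotheses?

**Preconditioning in two spaces.** Mirror descent (MD) and dual mirror descent (DMD) are the iterations
$$
\nabla\phi(x_{k+1})=\nabla\phi(x_k)-\tfrac1L\nabla f(x_k),\qquad
x_{k+1}=x_k-\tfrac1L\nabla\phi^*(\nabla f(x_k)).
$$
MD has rate $1-1/\kappa$ when the curvatures of $f$ and $\phi$ agree within a factor $\kappa$ [3, 11]. DMD has the same rate when this holds for $f^*$ and $\phi^*$ [10, 12]. Following [18], we call these assumptions (A1) and (A1\*). Important choices of $\nabla\phi^*$ act coordinatewise and saturate. They include soft clipping and memoryless forms of Adagrad and Adam [15].

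**Acceleration under relative geometry.** Known accelerated rates use extra structure: smoothness in a norm [9], triangle scaling [8], a generalized Cauchy–Schwarz inequality [5], or bounded distortion [17]. When $I\preceq\nabla^2\phi\preceq KI$, the compatibility condition of [18] gives $O(\sqrt{\kappa K}\log(1/\varepsilon))$ steps. For saturating preconditioners, $K$ is infinite.

**Lower bounds.** Dragomir et al. [6] ruled out acceleration for Bregman-type methods, using a mirror function built together with the objective. Aguirre and Ostrovskii [1] ruled it out for all deterministic first-order methods under smoothness relative to the entropy. Both results concern primal smoothness. They do not cover the smaller class on which (A1) and (A1\*) hold together.

**Main idea.** For the upper bound, we clip the gradient in the momentum step. Assumption (A1) fixes the slope of $f^*$ at infinity. Assumption (A1\*) then bounds the clipping error by a quantity depending only on $\phi^*$, and the dual mirror step pays for this error. The idea of truncating a gradient and charging the excess to a descent step is due to Allen-Zhu and Orecchia [2], who used it for positive linear programs.

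For the lower bounds, we construct a hard function whose curvature in coordinate $j$ is at most about $|\partial_jf|/|x_j-x_{0,j}|$. High curvature then occurs only where both the position and the gradient predict it. One construction therefore meets both assumptions.

**Contributions.**

**1. Acceleration without compatibility.** For every saturating mirror function, a clipped version of the scheme in [18] needs $o(\kappa)$ steps per digit of accuracy, uniformly in the dimension (Theorem 3.3).

**2. Optimal exponents, and a strict gain from two spaces.** The scheme is optimal up to logarithms for a family containing the standard saturating preconditioners (Theorem 4.3). The table lists the exponent of $\kappa$ in the oracle complexity at a fixed small accuracy.

| Scalar preconditioner | (A1) alone | (A1\*) alone | Both |
|---|---|---|---|
| $\tanh g$ | $\ge1$ | $1$ | $1/2$ |
| $g/\sqrt{1+g^2}$ | $\ge3/4$ | $1$ | $3/5$ |
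| $g/(1+\lvert g\rvert)$ | $\ge2/3$ | $1$ | $2/3$ |
| Defined by (10) with $K=\infty$ | $\ge1$ | $1$ | $1$ |

**3. No acceleration for general mirror functions.** For an explicit family with Euclidean condition number $K\in[1,\infty]$, the complexity under both assumptions is $\widetilde\Theta(\min\{\kappa,\sqrt{\kappa K}\}\log(1/\varepsilon))$ (Theorem 4.4). Hence some condition on $\phi$ is necessary, and the dependence on $K$ in [18] is optimal up to logarithms when $K\le\kappa$.

**Limitations.** The lower bounds lose powers of $\log\kappa$ and use dimension polynomial in $\kappa/\varepsilon$. The algorithm needs the constants in (A1\*). It uses (A1) only to identify the domain of $f$. Accordingly, the lower bound for (A1\*) alone relies on that domain being unknown. We do not prove matching upper bounds for (A1) alone.

## 2 Preliminaries

**Bregman divergence.** Write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. All objectives are closed convex functions of Legendre type [16], so $D_f(y,x)=D_{f^*}(\nabla f(x),\nabla f(y))$. The minimizer is $x^\star$, and $\|\cdot\|$ is the Euclidean norm.

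**Mirror functions.** We take $\phi(x)=\sum_{j=1}^n\varphi(x_j)$. Here $\varphi$ is $C^2$ on an open interval $\mathcal I\ni0$, with
$$
\varphi(0)=\varphi'(0)=0,\qquad \varphi''\ge1,\qquad \varphi'(\mathcal I)=\mathbb R.
$$
Its curvature in the two coordinates is
$$
h(t)=\varphi''(t),\qquad \hat h(g)=h\big((\varphi')^{-1}(g)\big)=1/(\varphi^*)''(g).
$$
We call $\varphi$ *saturating* if it is even and $\mathcal I=(-1,1)$. It has *order* $a$ if also $h(t)\asymp(1-|t|)^{-a}$. The first three rows of the table have
$$
h(t)=(1-t^2)^{-1},\qquad h(t)=(1-t^2)^{-3/2},\qquad h(t)=(1-|t|)^{-2}.
$$
The first is the Fermi–Dirac entropy.

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\varphi$. For matrices they refer to the semidefinite order. Tildes hide powers of $\log\kappa$.

**Relative conditioning in the two spaces.**

**Assumption (A1).** The interior of $\operatorname{dom}f$ is $\mathcal I^n$, and $f-\mu_{\rm P}\phi$ and $L_{\rm P}\phi-f$ are convex there.

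**Assumption (A1\*).** The function $f^*$ is finite on $\mathbb R^n$, and $\phi^*-\mu_{\rm D}f^*$ and $L_{\rm D}f^*-\phi^*$ are convex.

All four constants are positive. If $\nabla f$ is a diffeomorphism from $\mathcal I^n$ onto $\mathbb R^n$, the two assumptions read
$$
\begin{aligned}
\mu_{\rm P}\operatorname{diag}h(x_j)&\preceq\nabla^2f(x)\preceq L_{\rm P}\operatorname{diag}h(x_j),\\
\mu_{\rm D}\operatorname{diag}\hat h(\partial_jf(x))&\preceq\nabla^2f(x)\preceq L_{\rm D}\operatorname{diag}\hat h(\partial_jf(x)).
\end{aligned}\tag{1}
$$

**Oracle complexity.** A method knows $\phi$, the constants, and a point $x_0\in\operatorname{int}\operatorname{dom}f$. It may randomize and compute without restriction. A query at $x$ returns any information determined by $f$ on an arbitrarily small neighborhood of $x$, such as its derivatives. The method succeeds if, with probability at least $1/2$, its output satisfies
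$$
f(\hat x)-f(x^\star)\le\varepsilon\,\big(f(x_0)-f(x^\star)\big).
$$
Let $\mathcal T_{\rm P}$, $\mathcal T_{\rm D}$ and $\mathcal T_{\rm PD}$ be the optimal numbers of queries under (A1), under (A1\*), and under both. Each is a worst case over $n$, $x_0$, $f$, and constants whose ratios $L/\mu$ are at most $\kappa$. Throughout, $\varepsilon\le1/50$. Our upper bounds are deterministic and use only gradients.

We use two known upper bounds. Under (A1\*), DMD reduces the gap by the factor $1-\mu_{\rm D}/L_{\rm D}$ per step [12]. If $\mu I\preceq\nabla^2f\preceq LI$, Nesterov's method needs $O(\sqrt{L/\mu}\log(1/\varepsilon))$ steps [14].

## 3 Clipped Primal–Dual Mirror Descent

In this section $\varphi$ is saturating and $f$ satisfies (A1) and (A1\*). Put $Q=[-1,1]^n$ and $(\mu,L)=(\mu_{\rm D},L_{\rm D})$.

**The scheme.** Fix $P\ge1$, and let $\bar g$ denote $g$ with each entry clipped to $[-P,P]$. Write $g_k=\nabla f(x_k)$, and let $\Pi_Q$ be the Euclidean projection.

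> **Algorithm 1.** Choose $\alpha>0$ and set $y_0=x_0$. For $k\ge0$, compute
> $$
> \begin{aligned}
> x_{k+1}&=\tfrac1{1+\alpha}\big(x_k+\alpha y_k-\tfrac1L\nabla\phi^*(g_k)\big),\\
> y_{k+1}&=\Pi_Q\Big[\tfrac1{1+\alpha}\big(y_k+\alpha x_{k+1}-\tfrac{2\alpha}\mu\,\bar g_{k+1}\big)\Big].
> \end{aligned}
> $$

The $x$-update is that of [18]. Define the energy and the clipping defect by
$$
E_k=f(x_k)-f(x^\star)+\tfrac\mu4\|y_k-x^\star\|^2,\qquad
\Theta(g)=\|g-\bar g\|_1-\phi^*(g)+\phi^*(\bar g).
$$

**Lemma 3.1 (Clipping inequality).** *Let $x\in\operatorname{int}Q$ and $g=\nabla f(x)$. Then $x-\frac1L\nabla\phi^*(g)\in\operatorname{int}Q$. Moreover, for every $y\in Q$,*
$$
f(x)-f(x^\star)+\langle g,y-x\rangle
\le\langle\bar g,y-x^\star\rangle-\tfrac\mu4\|x-x^\star\|^2+\tfrac2\mu\Theta(g).\tag{2}
$$

*Proof.* A differentiable convex function $H$ on $\mathbb R^n$ satisfies
$$
\langle\nabla H(u),v\rangle\le H(u+v)-H(u)\le\lim_{s\to\infty}H(u+sv)/s.\tag{3}
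$$
For a conjugate function, this limit is the support function of the original domain [16, Theorem 13.3]. By (A1), it equals $\|v\|_1$ for both $f^*$ and $\phi^*$.

Apply (3) to $H=f^*-\phi^*/L$ at $u=g$. This gives $\|x-\frac1L\nabla\phi^*(g)\|_\infty\le1-1/L$, which is the first claim.

Next apply (3) to $H=\phi^*/\mu-f^*$, with $u=\bar g$ and $v=g-\bar g$. Rearranging gives
$$
\Theta_f:=\|v\|_1-f^*(g)+f^*(\bar g)\le\Theta(g)/\mu.
$$
Let $\bar x=\nabla f^*(\bar g)$. Since $x,y\in Q$, the Fenchel equality yields
$$
D_f(x,\bar x)=\langle v,x\rangle-f^*(g)+f^*(\bar g)\le\Theta_f
$$
and
$$
\begin{aligned}
f(x)-f(x^\star)+\langle g,y-x\rangle-\langle\bar g,y-x^\star\rangle
&=\langle v,y\rangle-f^*(g)+f^*(\bar g)-D_f(x^\star,\bar x)\\
&\le\Theta_f-D_f(x^\star,\bar x).
\end{aligned}
$$
By (A1\*) and $\varphi''\ge1$, the function $f^*$ is $1/\mu$-smooth, so $f$ is $\mu$-strongly convex. Therefore
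$$
\tfrac\mu4\|x-x^\star\|^2\le D_f(x,\bar x)+D_f(x^\star,\bar x).
$$
Adding the last three inequalities and using $\Theta_f\le\Theta(g)/\mu$ proves (2). ∎

In particular, every $x_k$ lies in $\operatorname{int}Q$.

**Lemma 3.2 (Descent inequality).** *With $g=g_{k+1}$,*
$$
(1+\alpha)E_{k+1}-E_k\le\frac{\alpha^2}\mu\|\bar g\|^2+\frac{2\alpha}\mu\Theta(g)-\frac1L\phi^*(g).\tag{4}
$$

*Proof.* Write $x=x_{k+1}$, so that $x-x_k=\alpha(y_k-x)-\frac1L\nabla\phi^*(g_k)$. Assumption (A1\*) gives $D_f(x_k,x)\ge\frac1LD_{\phi^*}(g,g_k)$. As in [18], we combine this with the identity
$$
\langle g,\nabla\phi^*(g_k)\rangle+D_{\phi^*}(g,g_k)=\phi^*(g)+D_{\phi^*}(0,g_k)
$$
to obtain
$$
f(x)-f(x_k)=\langle g,x-x_k\rangle-D_f(x_k,x)\le\alpha\langle g,y_k-x\rangle-\tfrac1L\phi^*(g).\tag{5}
$$
The point $y_{k+1}$ minimizes $\alpha\langle\bar g,y\rangle+\frac\mu4\|y-y_k\|^2+\frac{\alpha\mu}4\|y-x\|^2$ over $Q$. Comparison with $x^\star$ and strong convexity give
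$$
\begin{aligned}
\tfrac{(1+\alpha)\mu}4\|y_{k+1}-x^\star\|^2\le{}&\tfrac\mu4\|y_k-x^\star\|^2+\tfrac{\alpha\mu}4\|x-x^\star\|^2\\
&+\alpha\langle\bar g,x^\star-y_{k+1}\rangle-\tfrac\mu4\|y_{k+1}-y_k\|^2.
\end{aligned}
$$
Add this inequality, (5), and $\alpha$ times (2) with $y=y_k$. The terms left over are
$$
\alpha\langle\bar g,y_k-y_{k+1}\rangle-\tfrac\mu4\|y_{k+1}-y_k\|^2\le\tfrac{\alpha^2}\mu\|\bar g\|^2,
$$
which proves (4). ∎

**Choice of the clipping level.** Define
$$
\vartheta(P)=1-(\varphi^*)'(P),\qquad c_\varphi=\inf_{g\ne0}\frac{\varphi^*(g)}{\min\{g^2,|g|\}}>0.
$$
The function $\vartheta$ measures the distance to saturation, and it decreases to zero.

**Theorem 3.3 (Accelerated convergence).** *If $\kappa\,(\alpha^2P+2\alpha\vartheta(P))\le c_\varphi$, then $E_{k+1}\le E_k/(1+\alpha)$. Consequently,*
$$
\mathcal T_{\rm PD}\lesssim\inf_{P\ge1}\big\{\sqrt{\kappa P}+\kappa\vartheta(P)\big\}\log(1/\varepsilon).
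$$
*The infimum is $o(\kappa)$ for every saturating $\varphi$. It is $O(\kappa^{a/(a+1)})$ for order $a>1$, and $O(\sqrt{\kappa\log(2\kappa)})$ for order $1$.*

*Proof.* Let $G=\sum_j\min\{g_j^2,|g_j|\}$, where $g_j$ are the entries of $g$. Then $\phi^*(g)\ge c_\varphi G$ and $\|\bar g\|^2\le PG$. Also
$$
\Theta(g)=\sum_{|g_j|>P}\int_P^{|g_j|}\vartheta(s)\,ds\le\vartheta(P)G.
$$
Thus the right side of (4) is nonpositive. The condition on $\alpha$ holds for
$$
\alpha=\min\Big\{\sqrt{\tfrac{c_\varphi}{2\kappa P}},\ \tfrac{c_\varphi}{4\kappa\vartheta(P)}\Big\}.
$$
Strong convexity gives $E_0\le\frac32(f(x_0)-f(x^\star))$, and the complexity bound follows.

Taking $P=\sqrt\kappa$ shows that the infimum is $o(\kappa)$. For order $a>1$ we have $\vartheta(P)\lesssim P^{-1/(a-1)}$, and we take $P=\kappa^{(a-1)/(a+1)}$. For order $1$ we have $\vartheta(P)\le e^{-cP}$, and we take $P$ to be a large multiple of $\log(2\kappa)$. ∎

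## 4 Lower Bounds in Primal and Dual Spaces

**A hard function for both geometries.** We start from the shifted maximum of coordinates used in [7, 13]. We smooth it with a width proportional to the distance each coordinate has moved.

**Lemma 4.1 (Chain function).** *Let $N\ge1$ and $q\ge3$ be integers, and let $\delta=1/(8N)$. There is a convex $F\in C^2(\mathbb R^N)$ with the following properties, where $\pi_k=-\partial_kF(u)$.*

1. *$\pi_k\ge0$, $\sum_k\pi_k\le2$, and $\pi_k=0$ if $u_k\ge1$.*
2. *With absolute constants,*
$$
\frac1q\operatorname{diag}\big(\pi_k\mathbf 1_{\{u_k\ge-q\}}\big)\lesssim\nabla^2F(u)\lesssim q\operatorname{diag}\Big(\frac{\pi_k+2^{-q}}{|u_k|+1/N}\Big).
$$
3. *$F\ge F(\mathbf 1)=0$, $F(0)\le1$, and $F(u)\ge1/8$ if $u_N\le\delta$.*
4. *For each $k$, on the set where $|u_l|<\delta/4$ for all $l\ge k$, the function $F$ equals a function $F_k(u_1,\dots,u_k)$.*

The proof is in Appendix A.

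**Reduction to scalar inequalities.** The hard objectives add $PF$ to a known separable function $\sum_jr(x_j)$. Let $N$ be large and $q=\lceil10\ln N\rceil$. Choose $t_0$, $P\in[1,N^2]$ and $r\in C^2(\mathcal I)$ with
$$
[t_0,t_0+1]\subset\mathcal I,\qquad r(t_0)=r'(t_0)=0,\qquad r(t_0+1)\le\frac P{16N}.\tag{6}
$$
Call $(t,p)\in\mathcal I\times[0,2P]$ *admissible* if $p=0$ whenever $t\ge t_0+1$. For such a pair, put
$$
g=r'(t)-p,\qquad
\underline\lambda=r''(t)+\frac pq\mathbf 1_{\{t\ge t_0-q\}},\qquad
\overline\lambda=r''(t)+\frac{qp}{|t-t_0|+1/N}.
$$
These are the gradient and the curvature bounds in one coordinate. The scalar versions of (1) are
$$
\mu_{\rm P}h(t)\lesssim r''(t),\qquad \overline\lambda\lesssim L_{\rm P}h(t),\tag{7}
$$
$$
\mu_{\rm D}\hat h(g)\lesssim\underline\lambda,\qquad \overline\lambda\lesssim L_{\rm D}\hat h(g).\tag{8}
$$

**Proposition 4.2.** *Suppose that $\hat h(g)\asymp\hat h(g')$ for $|g-g'|\le1$. Assume (6), and assume (7) for all admissible pairs, with $\mu_{\rm P}\ge N^{-2}$. There is $c>0$ such that, for all large $N$ and every integer $J\ge1$, some finite family of objectives in dimension $N^{O(J)}$ has the following properties.*

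1. *Each member satisfies (A1) with constants $c\mu_{\rm P}$ and $L_{\rm P}/c$. If (8) holds for all admissible pairs, it also satisfies (A1\*) with constants $c\mu_{\rm D}$ and $L_{\rm D}/c$.*
2. *Let $x_0=t_0\mathbf 1$. For every method making fewer than $NJ$ queries, there is a member for which, with probability at least $3/4$,*
$$
f(\hat x)-f(x^\star)\ge\frac{N^{-12(J-1)}}{25}\Big[f(x_0)-f(x^\star)+c\mu_{\rm P}D_\phi(x^\star,x_0)\Big]>0.
$$

The proof is in Appendix B. Take the largest $J$ with $N^{-12(J-1)}>25\varepsilon$. Then any class containing the family has complexity
$$
\mathcal T\gtrsim N\Big(1+\frac{\log(1/\varepsilon)}{\log N}\Big).\tag{9}
$$

**Saturating mirror functions.**

**Theorem 4.3 (Optimal exponents).** *Let $\varphi$ be saturating of order $a\in[1,2]$. For $\kappa$ large and $\varepsilon$ small, with thresholds depending only on $\varphi$,*
$$
\mathcal T_{\rm PD}=\widetilde\Theta\big(\kappa^{\frac a{a+1}}\log\tfrac1\varepsilon\big),\qquad
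\mathcal T_{\rm P}=\widetilde\Omega\big(\kappa^{\frac a{2a-1}}\log\tfrac1\varepsilon\big),\qquad
\mathcal T_{\rm D}=\Omega(\kappa).
$$

*Proof.* The upper bound is Theorem 3.3, and the bound on $\mathcal T_{\rm D}$ is proved in Appendix C. For the other two bounds we verify the hypotheses of Proposition 4.2. Write $\xi=1-|t|$. A unit change in $\varphi'$ changes $\xi$ by at most a constant factor, so the hypothesis on $\hat h$ holds.

*The case $1<a\le2$.* Put $b=a/(a-1)$. Integration gives
$$
1+|\varphi'(t)|\asymp\xi^{1-a},\qquad \hat h(g)\asymp(1+|g|)^b.
$$
Let $\xi_0=N^{-1/a}$ and $t_0=-1+\xi_0$. Let $\omega$ equal $1/N$ on $[t_0,\frac12]$, equal $1$ outside $[-1+\frac{\xi_0}2,\frac34]$, and interpolate linearly in between. Set
$$
r''=\omega h+\xi_0.
$$
On $[t_0,\frac12]$ we have $0\le r'\lesssim\xi_0^{1-a}/N+\xi_0\asymp\xi_0$. Hence (6) holds with $P\asymp N\xi_0=N^{1/b}$.

Since $\xi\le|t-t_0|+\xi_0$, we have $1/h(t)\lesssim|t-t_0|+1/N$. This proves (7) with
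$$
\mu_{\rm P}=1/N,\qquad L_{\rm P}=qN\xi_0.
$$

We turn to (8). If $p>0$, then $t<\frac12$ and $r'(t)\lesssim1$. Thus every admissible pair satisfies
$$
\hat h(g)\asymp(1+p+|r'(t)|)^b.
$$
Monotonicity of $\omega$ on each side gives $|r'|\lesssim1+\omega|\varphi'|$. Together with $P^{b-1}\asymp1/\xi_0$, this yields
$$
\hat h(g)\lesssim1+\omega h+p/\xi_0\lesssim q\underline\lambda/\xi_0.
$$
If $\xi\ge\xi_0/4$, then $r''\lesssim N$. If $\xi<\xi_0/4$, integrate $r''$ over the distances $[\xi,2\xi]$ from the nearest endpoint. This gives $|r'|\gtrsim\xi^{1-a}$, and hence $r''\lesssim\hat h(g)$. Since also $p\lesssim\hat h(g)$, condition (8) holds with
$$
\mu_{\rm D}=\xi_0/q,\qquad L_{\rm D}=qN.
$$
The primal and dual condition numbers are therefore $O(qN^{2-1/a})$ and $O(q^2N^{1+1/a})$. The second dominates because $a\le2$. Solving each for $N$ and applying (9) gives the two lower bounds.

*The case $a=1$.* For $\mathcal T_{\rm P}$, take $t_0=-1+1/N$ and $r''=h/N$. Then (6) holds with $P\asymp q$. Since $1/h(t)\lesssim|t-t_0|+1/N$, condition (7) holds with $\mu_{\rm P}=1/N$ and $L_{\rm P}=q^2$. The condition number is $O(q^2N)$.

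For $\mathcal T_{\rm PD}$, take $t_0=-\frac12$ and $r''=\omega h$. Here $\omega$ equals $1/N$ on $[-\frac12,\frac12]$, equals $1$ outside $[-\frac34,\frac34]$, and is linear in between. Then (6) holds with a constant $P$. The difference $g-\varphi'(t)$ is bounded, so $\hat h(g)\asymp h(t)$. Both (7) and (8) hold with constants $1/N$ and $qN$, and the condition numbers are $O(qN^2)$. In each case (9) completes the proof. ∎

**General mirror functions.** For $K\in[1,\infty]$, define $\varphi_K$ on $\mathbb R$ by $\varphi_K(0)=\varphi_K'(0)=0$ and
$$
\frac1{\varphi_K''(t)}=\max\Big\{\frac1K,\ e^{-|t|},\ \operatorname{dist}(t_+,2\mathbb Z)\Big\},\qquad t_+=\max\{t,0\}.\tag{10}
$$
Its Euclidean condition number is $K$. The exponential growth on the left obstructs acceleration in the dual space. The entropy-like peaks on the right obstruct it in the primal space.

**Theorem 4.4 (Limits of acceleration).** *For $\varphi=\varphi_K$ and all large $\kappa$,*
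$$
\frac{\min\{\kappa,\sqrt{\kappa K}\}}{\log^4\kappa}\log\frac1\varepsilon\ \lesssim\ \mathcal T_{\rm PD}\ \lesssim\ \min\{\kappa,\sqrt{\kappa K}\}\log\frac1\varepsilon,
$$
*with absolute constants. The lower bound holds even when (A1) and (A1\*) have the same constants.*

*Proof.* The upper bound follows from DMD and Nesterov's method.

For the lower bound, note that $1/h$ is $1$-Lipschitz. Since $\frac d{dg}\log\hat h=-(1/h)'$ almost everywhere, $\log\hat h$ is also $1$-Lipschitz. Let $B=\min\{K,N\}$. Let $t_0$ be the even integer in $[\ln N,\ln N+2)$, and put $t_1=t_0+1$. Definition (10) gives:

- (a) $1/h(t)\lesssim|t-t_0|+1/B$ for all $t$;
- (b) $h\lesssim B$ and $\varphi'\lesssim q^2$ on $[0,t_1+2]$;
- (c) $\hat h(g)=\min\{K,1+|g|\}$ for $g\le0$.

Define
$$
r''=\begin{cases}h/q^2,&t\le t_1,\\ h+N,&t_1<t\le t_2,\\ h,&t>t_2,\end{cases}
\qquad t_2=t_1+\frac{\varphi'(t_1)-r'(t_1)}N.
$$
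By (b), $t_2\le t_1+1$ for large $N$. Also $r(t_1)\le r'(t_1)\lesssim1/q$, so (6) holds with $P=N$. We claim that (7) and (8) hold with
$$
\mu_{\rm P}=\mu_{\rm D}=q^{-2},\qquad L_{\rm P}=L_{\rm D}=qN^2/B.
$$

For $t>t_1$ we have $p=0$. If $t>t_2$, then $r'=\varphi'$ and $r''=h(t)=\hat h(g)$. If $t_1<t\le t_2$, then $r''\asymp N$ and $0\le g\le\varphi'(t_2)$. By (b), both $h(t)$ and $\hat h(g)$ then lie between $1$ and $O(N)$. The claim holds in both ranges.

Now let $t\le t_1$, and put $G=|\varphi'(t)|\mathbf 1_{\{t<0\}}$. By (b), $-g=p+G/q^2+O(1)$. Hence (c) gives
$$
\hat h(g)\asymp\min\{K,\,1+p+G/q^2\},
$$
and it gives $h(t)=\min\{K,1+G\}$ for $t<0$. It follows that
$$
\hat h(g)\lesssim h(t)+\min\{K,p\},\qquad r''(t)\lesssim B\,\hat h(g).
$$
When $t<t_0-q$, we have $h(t)\ge\min\{K,2N\}\ge\min\{K,p\}$. Therefore $q^{-2}\hat h(g)\lesssim\underline\lambda$ for all $t\le t_1$. Finally, (a) and $p\le2N$ give
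$$
\frac{qp}{|t-t_0|+1/N}\lesssim\frac{qN^2}Bh(t),\qquad
\frac{qp}{|t-t_0|+1/N}\le qNp\lesssim\frac{qN^2}B\hat h(g).
$$
This proves the claim.

To make $r''$ continuous, interpolate linearly over a short interval to the right of each jump. The change in $r'$ is at most $1$, and the inequalities persist up to constants.

The condition number is $O(q^3\max\{N,N^2/K\})$. We may thus take $N\asymp\min\{\kappa,\sqrt{\kappa K}\}/\log^3\kappa$ in (9). ∎

**Remark 4.5 (General convexity).** Take $K=\infty$, $J=1$ and $N=T+1$. After $T$ queries, Proposition 4.2 gives an error $\gtrsim LD_\phi(x^\star,x_0)/(T\log^3T)$ on an objective that is $L$-smooth in both spaces. So a dimension-free rate $O(LD_\phi(x^\star,x_0)/T^2)$ also requires a condition on $\phi$.

## A Proof of Lemma 4.1

*Step 1: Define the function.* For $1\le k\le N$, put
$$
w_k=\tfrac18\sqrt{u_k^2+\delta^2},\qquad z_k=-u_k-k\delta+2w_k.
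$$
Add a constant piece with $w_0=\frac18$ and $z_0=-\frac12$. Let
$$
\ell(\tau)=\tfrac34\tau+\tfrac14\sqrt{q^2+\tau^2},\qquad s_k=\frac{(z_k-\tau)_+}{w_k},
$$
and define
$$
F(u)=\min_{\tau\in\mathbb R}\Big\{\ell(\tau)+\sum_{k=0}^N\frac{w_ks_k^{q+1}}{q+1}\Big\}-C_0.
$$
The constant $C_0$ is chosen so that $F(\mathbf 1)=0$.

We have $\frac12<\ell'<1$ and $\ell''>0$. The minimizer $\tau$ is the unique solution of
$$
\sum_{k=0}^Ns_k^q=\ell'(\tau).\tag{11}
$$
By the implicit function theorem, $F$ is $C^2$. Equation (11) implies $s_k\le1$, so
$$
\tau\ge z_k-w_k\quad\text{for every }k,\qquad\text{and in particular}\quad\tau\ge-\tfrac58.\tag{12}
$$

*Step 2: Compute the gradient.* Since $|w_k'|\le\frac18$,
$$
\pi_k=s_k^q\Big[1-\big(2-\tfrac q{q+1}s_k\big)w_k'\Big]\in\big[\tfrac34s_k^q,\tfrac54s_k^q\big].
$$
If $u_k\ge1$, then $z_k\le-\frac34<\tau$, so $\pi_k=0$. Together with (11), this proves property 1.

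*Step 3: Bound the Hessian.* Differentiating twice and eliminating $\tau$ gives
$$
v^\top\nabla^2F\,v=\sum_{k=1}^Ne_kv_k^2+\min_{\eta\in\mathbb R}\Big\{(\ell''(\tau)+c_0)\eta^2+\sum_{k=1}^Nc_k(\beta_kv_k+\eta)^2\Big\},
$$
where
$$
c_k=\frac{qs_k^{q-1}}{w_k},\qquad
\beta_k=1-(2-s_k)w_k',\qquad
e_k=\big(2s_k^q-\tfrac q{q+1}s_k^{q+1}\big)w_k''.
$$
Here $\frac34\le\beta_k\le\frac54$. Since $0\le w_k''\le1/(64w_k)$, we also have $0\le e_k\le c_k/32$. In particular, $F$ is convex.

Taking $\eta=0$ gives $\nabla^2F\preceq2\operatorname{diag}(c_k)$. The upper bound in property 2 follows from
$$
s^{q-1}\le2s^q+2^{1-q},\qquad w_k\gtrsim|u_k|+1/N.
$$

For the lower bound, let $A=\{k\ge1:s_k>0,\ u_k\ge-q\}$. We may assume that $A$ is nonempty. For $k\in A$ we have $-q\le u_k<1$, so $w_k\le q$ and $c_k\ge s_k^q$. Moreover $-\frac58\le\tau<z_k\le2q$, so $\ell''(\tau)\ge1/(45q)$. By (11), for every $\eta$,
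$$
\frac9{16}\sum_{k\in A}s_k^qv_k^2\le2\sum_{k=1}^Nc_k(\beta_kv_k+\eta)^2+2\eta^2.
$$
At the minimizing $\eta$, the right side is at most $90q\,v^\top\nabla^2Fv$. This proves property 2.

*Step 4: Check the values and the chain property.* Property 1 gives $\nabla F(\mathbf 1)=0$, so $F\ge0$. Using (12), and testing $\tau=-\frac12$ at $u=\mathbf 1$, we find
$$
\ell(-\tfrac58)\le C_0\le\ell(-\tfrac12).
$$
Testing $\tau=0$ at $u=0$ gives $F(0)\le\ell(0)-C_0\le1$. If $u_N\le\delta$, then (12) gives $\tau\ge-\frac14$. Hence $F(u)\ge\ell(-\frac14)-\ell(-\frac12)\ge\frac18$, which proves property 3.

Finally, suppose $|u_l|<\delta/4$ for all $l\ge k$. Then (12) gives
$$
\tau>-(k+\tfrac14)\delta>z_l\qquad(l>k).
$$
Deleting the terms with $l>k$ changes neither the solution of (11) nor the value. The truncated formula defines $F_k$. ∎

## B Proof of Proposition 4.2

We hide the coordinates of $F$ among many unused ones. We then arrange copies of $F$ in $J$ levels, each switched on by the previous level. Step 4 adapts the zero-chain argument of [4] to hidden coordinates.

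*Step 1: Define the family.* Put
$$
S=N^5,\qquad R=N^{10},\qquad m_j=N^{12(J-j)},\qquad d=4(NJ)^2m_1(8R/\delta)^2.
$$
Split $x-x_0$ into $J$ levels. Level $j$ consists of $m_j$ blocks $y\in\mathbb R^{N\times d}$. The dimension is $N^{O(J)}$.

Choose independent uniform indices $\sigma_{j,k}\in\{1,\dots,d\}$ for $j\le J$ and $k\le N$. For a block in level $j$, let $u(y)\in\mathbb R^N$ have entries $u_k(y)=y_{k,\sigma_{j,k}}$.

Fix a smooth $\gamma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define
$$
\chi(y)=1-\gamma\Big(\frac{\|y\|}{4R}\Big),\qquad
W(y)=PS\,\chi(y)\tanh\frac{F(u(y))}S,\qquad
Z(y)=\chi(y)\,\gamma\Big(\frac{u_N(y)}\delta\Big).
$$
Thus $\chi=1$ for $\|y\|\le R$, and $\chi=0$ for $\|y\|\ge2R$. Let $U_j$ be the sum of $W$ over level $j$, and let $\bar Z_j$ be the average of $Z$ over that level. Set
$$
f(x)=\sum_{i=1}^nr(x_i)+\sum_{j=1}^J\Gamma_jU_j,\qquad \Gamma_1=1,\quad\Gamma_{j+1}=\gamma(\bar Z_j).
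$$

*Step 2: Verify the assumptions.* We have $\|\nabla F\|\le2$, $\|\nabla\chi\|\lesssim1/R$ and $\|\nabla^2\chi\|\lesssim1/R^2$. Regard $F$ as a function of $y$, and let $\rho=\chi\operatorname{sech}^2(F/S)\in[0,1]$. Since $P\le N^2$,
$$
\nabla W=\rho P\nabla F+O(N^{-3}),\qquad \nabla^2W=\rho P\nabla^2F+O(N^{-3}).
$$
Next, $\|\nabla Z\|\lesssim N$ and $\|\nabla^2Z\|\lesssim N^2$. Therefore
$$
\|\nabla\Gamma_{j+1}\|_\infty\lesssim\frac N{m_j},\qquad
\|\nabla\Gamma_{j+1}\|\lesssim\frac N{\sqrt{m_j}},\qquad
\|\nabla^2\Gamma_{j+1}\|\lesssim\frac{N^2}{m_j}.
$$
Also $0\le U_{j+1}\le m_{j+1}PS$ and $\|\nabla U_{j+1}\|\lesssim\sqrt{m_{j+1}}N^2$. Since $m_j/m_{j+1}=N^{12}$, derivatives of $\Gamma_{j+1}$ contribute $O(N^{-3})$ to each gradient entry and to the Hessian norm. Only consecutive levels interact, so these errors do not grow with $J$.

For a hidden coordinate $i$, in row $k$ of a block in level $j$, put $p_i=\Gamma_j\rho P\pi_k$. For all other coordinates put $p_i=0$. Each pair $(x_i,p_i)$ is admissible, and
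$$
\partial_if(x)=r'(x_i)-p_i+O(N^{-3}).
$$
The term $2^{-q}$ in Lemma 4.1 contributes $O(qPN2^{-q})=O(N^{-3})$ to the Hessian. Since $r''\gtrsim N^{-2}$, all Hessian errors are absorbed for large $N$. We obtain
$$
\operatorname{diag}\underline\lambda(x_i,p_i)\lesssim\nabla^2f(x)\lesssim\operatorname{diag}\overline\lambda(x_i,p_i).
$$

The function $r'$ maps $\mathcal I$ onto $\mathbb R$, and $\nabla f$ differs from $(r'(x_i))_i$ by a bounded map. Hence $\nabla f$ is a proper, injective local diffeomorphism, so it is onto $\mathbb R^n$. Part 1 now follows from (1), (7), (8) and the hypothesis on $\hat h$.

*Step 3: Bound the gap.* Suppose that some block of $x$ has $Z<1$. Let $j$ be the first level containing such a block $y$. Then $\Gamma_j=1$.

If $\|y\|>R$, the $r$-terms of this block sum to $\gtrsim N^{-2}R^2$, which exceeds $P$. Otherwise $\chi(y)=1$ and $u_N(y)<\delta/2$, so $W(y)\ge P/9$. In either case the block contributes at least $P/9$ to $f$.

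Replace $y$ by the block with ones in its hidden positions and zeros elsewhere. By (6), its contribution becomes $Nr(t_0+1)\le P/16$. The only other term affected is $\Gamma_{j+1}U_{j+1}$, which changes by $O(PSm_{j+1}/m_j)=O(PN^{-7})$. For large $N$, therefore,
$$
f(x)-f(x^\star)\ge P/25.\tag{13}
$$
This applies in particular to $x_0$. We also have $f(x^\star)\ge\sum_ir(x_i^\star)\ge c\mu_{\rm P}D_\phi(x^\star,x_0)$. Thus
$$
f(x_0)-f(x^\star)+c\mu_{\rm P}D_\phi(x^\star,x_0)\le f(x_0)\le m_1P.\tag{14}
$$

*Step 4: Bound the information.* Order the pairs $(j,k)$ lexicographically as stages $1,\dots,NJ$. Call a point *blind at stage $(j,k)$* if every block in level $j$ with $\|y\|\le2R$ has $|u_k(y)|<\delta/4$. This is an open condition.

Suppose a point is blind at all stages from $s=(j,k)$ onward. Then $\Gamma_{j'}=0$ for $j'>j$. In level $j$, we may replace $F$ by $F_k$. Near this point, $f$ therefore equals a function $f_s$ that depends only on the first $s$ hidden indices.

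Fix the method's random seed, and count its output as query number $NJ$. Simulate the method by answering query $s$ with $f_s$. If the answers become inconsistent with the class, continue with a fixed default query. Query $s$ then depends only on the first $s-1$ hidden indices.

A block with $\|y\|\le2R$ has at most $(8R/\delta)^2$ entries of size at least $\delta/4$. So query $s$ fails to be blind at a given stage $s'\ge s$ with probability at most $m_1(8R/\delta)^2/d$. By the choice of $d$, no such failure occurs with probability at least $3/4$.

On this event, the simulation agrees with the true run. The output is blind at the last stage, so its last block has $Z=0$. Inequalities (13) and (14) then give the stated gap. Averaging over seeds and fixing a suitable $\sigma$ proves part 2. ∎

## C The Lower Bound under (A1\*) Alone

We prove $\mathcal T_{\rm D}=\Omega(\kappa)$ for every saturating $\varphi$, whenever $\varepsilon<\varphi(\frac14)/(4\varphi(\frac12))$.

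*Step 1: Define the coordinate types.* Let $N=\lfloor\kappa/12\rfloor-1$, and put $X_\infty(s)=\kappa(s+\frac12)$ on $(-1,1)$. For $1\le k\le N$, choose a $C^1$ function $X_k$ with
$$
1\le X_k'\le\kappa,\qquad X_k=X_\infty\ \text{ where }X_\infty\le3k,\qquad X_k<3k+2.
$$
This is possible by quickly lowering the slope to $1$ after reaching the value $3k$.

On the range of $X_k$, define $f_k$ by $f_k(0)=0$ and $f_k'=\varphi'\circ X_k^{-1}$. Extend it to a closed convex function, equal to $+\infty$ outside the closure of that range. Since $(f_k^*)'=X_k\circ(\varphi^*)'$, it satisfies (A1\*) with constants $1/\kappa$ and $1$.

For finite $k$, we have $f_k=f_\infty$ on $(-\infty,3k]$ and $f_k=+\infty$ on $(3k+2,\infty)$. For every $k$,
$$
f_k(0)-\min f_k=D_{f_k^*}\big(0,\varphi'(-\tfrac12)\big)\le\kappa\varphi(\tfrac12).
$$
Since $3N+2\le\kappa/4$, we also have
$$
f_\infty(t)-\min f_\infty=\kappa\varphi(t/\kappa-\tfrac12)\ge\kappa\varphi(\tfrac14)\qquad(t\le3N+2).
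$$

Take $n=12N^3$, $x_0=0$, and $f(x)=\sum_if_{k_i}(x_i)$. The types $k_i$ are independent. Each finite type has probability $1/(2N)$, and type $\infty$ has probability $1/2$.

*Step 2: Disclose the types gradually.* Count the output as query $N$. At query $s$, let $A_s$ be the set of undisclosed coordinates with $x_i>3s+2$. After the query is chosen, disclose all coordinates of type $s$. If $|A_s|\le N^2$, also disclose the types in $A_s$.

If $|A_s|\le N^2$, the disclosed information determines $f$ near the query. Indeed, each remaining coordinate has $k_i\ge s+1$ and $x_i<3k_i$.

Suppose instead that $|A_s|>N^2$. Given the earlier disclosures, the types in $A_s$ are independent, and each equals $s$ with probability at least $1/(2N)$. Except with probability $e^{-N/2}$, one of them does. In that case $f=+\infty$ near the query, so the answer again follows from the disclosed information.

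*Step 3: Bound the final gap.* For large $N$, with probability at least $3/4$, no exceptional event occurs and at least $n/3$ coordinates have type $\infty$. At most $N^3$ of these are ever disclosed. Hence either $f(\hat x)=+\infty$, or at least $n/4$ of them satisfy $\hat x_i\le3N+2$. In both cases,
$$
f(\hat x)-f(x^\star)\ge\frac{\varphi(1/4)}{4\varphi(1/2)}\big(f(x_0)-f(x^\star)\big).
$$
Averaging gives one choice of types on which the method fails with probability at least $3/4$. Thus $\mathcal T_{\rm D}\ge N$. ∎
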